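# A short proof of the superlinear convergence of a BFGS-IP algorithm for strongly convex problems, with bounded penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Armand, Gilbert, and Jan proved that their infeasible BFGS interior point algorithm converges globally and q-superlinearly for a fixed barrier parameter. They assume a convex problem with a strongly convex Lagrangian, Lipschitz gradients, Hessians that are radially Lipschitz at the solution, and bounded penalty parameters. We give a short, self-contained proof under the same assumptions. One splitting of the merit function yields compactness, descent, and acceptance of the unit stepsize. An absorption argument yields the Dennis–Moré estimate with no preliminary proof of linear convergence. We also recover the convergence of the outer iterates to the analytic center, under Slater's condition and strict complementarity, when the residuals vanish faster than the barrier parameter.

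**Key-words:** analytic center, BFGS update, convex programming, exact penalty function, interior point algorithm, line-search, superlinear convergence.

## 1 Introduction

We consider the problem

$$
\begin{cases}\min f(x),\\ c(x)\ge 0,\end{cases}\tag{1.1}
$$

in which $f:\mathbb R^n\to\mathbb R$ is convex and $c:\mathbb R^n\to\mathbb R^m$ has concave components. Armand, Gilbert, and Jan [3] solve it by a primal-dual interior point (IP) method with BFGS updates. Unlike their earlier method [2], this one accepts infeasible iterates. A barrier keeps $c(x)+s$ positive, and an exact penalty term drives the shift $s$ to zero.

Their main result is [3, Theorem 4.12]. Suppose that the Lagrangian is strongly convex for some multiplier, that the data are smooth enough, and that the penalty parameters stay bounded. Then, for a fixed barrier parameter, the iterates converge q-superlinearly and the unit stepsize is eventually accepted. Our purpose is to give a simpler proof of this result, stated below as Theorem 4.5, for the same algorithm and under the same hypotheses.

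The proof in [3], the only one we know, has four stages.

1. Global convergence is obtained from asymptotic derivatives, subdifferential calculus, and a counting theorem of Byrd and Nocedal [5].
2. An r-linear rate is established, so that the errors are summable.
3. Summability and results from BFGS theory give the Dennis–Moré estimate.
4. A term-by-term second order expansion of the merit function shows that the unit stepsize is accepted. The algorithm then reduces to that of [2], whose convergence theorem is invoked.

We simplify this in two ways. The first is to remove stage 2. Each BFGS update changes the potential of [5] by an amount $\beta_k-\rho_k$, where $\beta_k\geq0$ measures the error in the secant pair and $\rho_k\geq0$ the error in the current matrix along the step. When $\rho_k\le1$, the term $\beta_k$ is paid for by the decrease of the merit function. When $\rho_k>1$, it is eventually smaller than $\rho_k/2$, just because the iterates converge. Hence $\sum\rho_k<\infty$, which gives stage 3. The iterations of the two kinds never have to be counted.

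The second is to write the merit function, in suitable coordinates, as a separable function plus a penalty remainder. This identity, (3.5) below, contains a free multiplier. Three choices of the multiplier give, respectively, the compactness of the level sets, the descent formula, and the behavior of the merit function at the solution. They replace the convex analysis of stage 1 and the long calculation of stage 4. The resulting proof uses only linear algebra, elementary convexity, and Taylor's formula. It invokes no result from [2], [3], or the quasi-Newton literature.

Several ingredients are known. The trace and log-determinant potential is due to Byrd and Nocedal [5], following Powell [10]. The identity of Lemma 2.2, and the fact that $\beta_k$ is quadratic in the secant error, can be found in An [1, proof of Theorem 3.2], where the errors are summed by means of a geometric decrease. The recent analyses of unconstrained BFGS by Rodomanov [12] and by Jin, Jiang, and Mokhtari [8] also establish a linear rate before the superlinear one; they give explicit complexity bounds, which we do not. We have not seen the absorption argument elsewhere. Subtracting a multiplier term from a penalty is the usual way of proving exactness (see [4]). The line-search estimate in Lemma 4.2 is standard, and the last step of the proof follows the reasoning of Dennis and Moré [6] (see also [7]).

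Section 2 proves the two facts about the BFGS formula that we need. Section 3 describes the algorithm and splits its merit function, and Section 4 proves the theorem. Section 5, which does not depend on Section 4, treats the convergence of the outer iterates.

## 2 Background

The Euclidean norm is $\|\cdot\|$. We fix an arbitrary norm $\|\cdot\|_P$ on $\mathbb R^m$ and write $\|\cdot\|_D$ for its dual, so that $\nu^\top s\le\|\nu\|_D\|s\|_P$. The components of a vector $w$ are $w_{(i)}$, and $e=(1,\dots,1)^\top$. Positive definite matrices are understood to be symmetric. A $C^{1,1}$ function is one with a Lipschitz derivative.

Let $H$ be positive definite. For vectors with $y^\top\delta>0$, we measure the failure of the equation $y=H\delta$ by

$$
\rho_H(y,\delta):=\frac{y^\top H^{-1}y}{y^\top\delta}-1-\log\frac{y^\top\delta}{\delta^\top H\delta}.
$$

We also set $\rho_H(0,0):=0$.

**Lemma 2.1** *The function $\rho_H$ is nonnegative. For any sequence $\{(y_k,\delta_k)\}$ in its domain:*

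(i) *$\rho_H(y_k,\delta_k)$ is bounded if and only if $\|y_k\|=O(\|\delta_k\|)$ and $\|\delta_k\|^2=O(y_k^\top\delta_k)$;*

(ii) *if $\rho_H(y_k,\delta_k)\to0$, then $y_k-H\delta_k=o(\|\delta_k\|)$;*

(iii) *if $\|y_k-H\delta_k\|\le\varepsilon_k\|\delta_k\|$ and $\varepsilon_k\to0$, then $\rho_H(y_k,\delta_k)=O(\varepsilon_k^2)$.*

**Proof.** Zero pairs can be ignored. Define $t>0$ and $b\ge0$ by

$$
t=\frac{y^\top\delta}{\delta^\top H\delta},\qquad t^2+b^2=\frac{y^\top H^{-1}y}{\delta^\top H\delta},
$$

which the Cauchy–Schwarz inequality allows. Then

$$
\rho_H(y,\delta)=(t-1-\log t)+\frac{b^2}{t}\ge0,\qquad
\frac{\|H^{-1/2}(y-H\delta)\|^2}{\delta^\top H\delta}=(t-1)^2+b^2 .
$$

Both conditions in (i) say that $t$, $1/t$, and $b$ are bounded. The hypotheses of (ii) and (iii) each force $(t,b)\to(1,0)$. The conclusions then follow from the last display and from $t-1-\log t=O((t-1)^2)$. □

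For $M$ positive definite and $\gamma^\top\delta>0$, the BFGS update is

$$
M_+=M-\frac{M\delta\delta^\top M}{\delta^\top M\delta}+\frac{\gamma\gamma^\top}{\gamma^\top\delta}.\tag{2.1}
$$

Its potential is $\Psi_H(M):=\operatorname{tr}(H^{-1}M)-\log\det(H^{-1}M)$. This number is positive, being the sum of $t-\log t$ over the eigenvalues $t>0$ of $H^{-1}M$.

**Lemma 2.2** *The matrix $M_+$ is positive definite, and*

$$
\Psi_H(M_+)=\Psi_H(M)+\rho_H(\gamma,\delta)-\rho_H(M\delta,\delta).
$$

**Proof.** Write a vector of $\mathbb R^n$ as $t\delta+u$ with $\delta^\top Mu=0$. The quadratic forms of $M$ and $M_+$ become

$$
(\delta^\top M\delta)\,t^2+u^\top Mu
\qquad\text{and}\qquad
(\gamma^\top\delta)\Big(t+\frac{\gamma^\top u}{\gamma^\top\delta}\Big)^2+u^\top Mu .
$$

Thus $M_+$ is positive definite. Since a shear has determinant one, $\det M_+/\det M=\gamma^\top\delta/\delta^\top M\delta$. Taking traces in (2.1) after multiplication by $H^{-1}$, we get

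$$
\Psi_H(M_+)-\Psi_H(M)=\frac{\gamma^\top H^{-1}\gamma}{\gamma^\top\delta}-\frac{\delta^\top MH^{-1}M\delta}{\delta^\top M\delta}-\log\frac{\gamma^\top\delta}{\delta^\top M\delta},
$$

which is the stated identity. □

## 3 Solving the barrier problem

The barrier parameter $\mu>0$ is fixed in this section and the next. The direction, the merit function, and the algorithm are those of [3].

### 3.1 The barrier problem and the Newton step

Let $\ell(x,\lambda):=f(x)-\lambda^\top c(x)$ be the Lagrangian of (1.1), and let $A=A(x)$ be the Jacobian of $c$.

**Assumption 3.1** The functions $f,-c_{(1)},\dots,-c_{(m)}$ are convex and differentiable on $\mathbb R^n$, hence $C^1$. For some $\check\lambda\in\mathbb R^m$, the function $\ell(\cdot,\check\lambda)$ is strongly convex.

Given $\lambda>0$, choose $t\in(0,1]$ with $t\check\lambda\le\lambda$. Then

$$
\ell(\cdot,\lambda)-t\,\ell(\cdot,\check\lambda)=(1-t)f-(\lambda-t\check\lambda)^\top c
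$$

is convex. So, as observed in [3], $\ell(\cdot,\lambda)$ is strongly convex. Its modulus is uniform when the components of $\lambda$ stay away from zero.

With a point $z=(x,s,\lambda)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m$ we associate

$$
w:=c(x)+s,\qquad W:=\operatorname{diag}(w),\qquad \Lambda:=\operatorname{diag}(\lambda),\qquad v:=\Lambda w .
$$

The iterates lie in the open convex set $\mathcal Z:=\{z:w>0,\ \lambda>0\}$. The barrier problem is to minimize $f(x)-\mu\sum_i\log w_{(i)}$ subject to $s=0$. Its primal-dual solutions are the zeros in $\mathcal Z$ of

$$
F(z):=\big(\nabla_x\ell(x,\lambda),\ v-\mu e,\ s\big).\tag{3.1}
$$

Given a positive definite matrix $M$, the search direction $d=(d^x,d^s,d^\lambda)$ solves

$$
J(z,M)\,d=-F(z),\qquad
J(z,M):=\begin{pmatrix}M&0&-A^\top\\ \Lambda A&\Lambda&W\\ 0&I&0\end{pmatrix}.\tag{3.2}
$$

This matrix is nonsingular for $z\in\mathcal Z$. Indeed, a vector in its kernel satisfies $d^s=0$, $d^\lambda=-W^{-1}\Lambda Ad^x$, and $(M+A^\top W^{-1}\Lambda A)d^x=0$, so it vanishes. Where $f$ and $c$ are $C^2$, we have $F'(z)=J(z,\nabla^2_{xx}\ell(x,\lambda))$.

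### 3.2 Splitting the merit function

For a constant $\tau>0$ and a penalty parameter $\sigma>0$, the merit function is

$$
\psi_\sigma(z):=f(x)-\mu\sum_i\log w_{(i)}+\tau\sum_i\big(v_{(i)}-\mu\log v_{(i)}\big)+\sigma\|s\|_P\tag{3.3}
$$

on $\mathcal Z$, and $+\infty$ elsewhere. We use the coordinates

$$
\Phi(z):=(x,w,v).\tag{3.4}
$$

The map $\Phi$ is a $C^1$ diffeomorphism from $\mathcal Z$ onto $\mathbb R^n\times(0,\infty)^{2m}$, with inverse given by $s=w-c(x)$ and $\lambda=W^{-1}v$. For every $\nu\in\mathbb R^m$ we have $f(x)=\ell(x,\nu)+\nu^\top w-\nu^\top s$. Therefore

$$
\psi_\sigma(z)=G_\nu(\Phi(z))+p_\nu(s),\tag{3.5}
$$

where

$$
\begin{aligned}
G_\nu(x,w,v)&:=\ell(x,\nu)+\sum_i\big(\nu_{(i)}w_{(i)}-\mu\log w_{(i)}\big)+\tau\sum_i\big(v_{(i)}-\mu\log v_{(i)}\big),\\
p_\nu(s)&:=\sigma\|s\|_P-\nu^\top s .
\end{aligned}
$$

The remainder $p_\nu$ is nonnegative when $\|\nu\|_D\le\sigma$. Since (3.2) gives $d^s=-s$, it is also affine along the step:

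$$
p_\nu(s+\alpha d^s)=(1-\alpha)\,p_\nu(s),\qquad 0\le\alpha\le1.\tag{3.6}
$$

**Proposition 3.2** *Under Assumption* 3.1, *the following properties hold.*

(i) *For each $a\in\mathbb R$, the level set $\{\psi_\sigma\le a\}$ is a compact subset of $\mathcal Z$.*

(ii) *If $\hat z=(\hat x,0,\hat\lambda)\in\mathcal Z$ is a zero of $F$ and $\|\hat\lambda\|_D\le\sigma$, then $\hat z$ is the only minimizer of $\psi_\sigma$. In particular, $F$ has at most one zero in $\mathcal Z$.*

(iii) *If, in addition, $f$ and $c$ are $C^2$ near $\hat x$, then $g:=G_{\hat\lambda}\circ\Phi$ is $C^2$ near $\hat z$, $\nabla g(\hat z)=0$, and $\nabla^2g(\hat z)$ is positive definite.*

**Proof.** For $\nu>0$, the terms of $G_\nu$ depend on separate variables, and each has compact level sets and a unique minimizer. The same is then true of $G_\nu$ and of $G_\nu\circ\Phi$.

For (i), take $\nu>0$ so small that $\|\nu\|_D\le\sigma$. Then $\psi_\sigma\ge G_\nu\circ\Phi$, and $\psi_\sigma$ is continuous on $\mathcal Z$.

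For (ii), take $\nu=\hat\lambda$. By $F(\hat z)=0$, the gradient of the convex function $G_{\hat\lambda}$ vanishes at $\Phi(\hat z)$. So $\hat z$ is the only minimizer of the first term in (3.5), and it also minimizes the second. The last claim follows by taking $\sigma$ large.

For (iii), the Hessian $D$ of $G_{\hat\lambda}$ at $\Phi(\hat z)$ is block diagonal, with positive definite blocks $\nabla^2_{xx}\ell(\hat x,\hat\lambda)$, $\mu\hat W^{-2}$, and $(\tau/\mu)I$. As the gradient vanishes there, the chain rule gives $\nabla g(\hat z)=0$ and $\nabla^2g(\hat z)=\Phi'(\hat z)^\top D\,\Phi'(\hat z)$. □

A third choice of $\nu$ gives the descent property.

**Proposition 3.3** *Let $z\in\mathcal Z$, let $M$ be positive definite, and let $d$ solve* (3.2). *Write $(d^x,d^w,d^v):=\Phi'(z)d$. If $\|\lambda+d^\lambda\|_D\le\sigma$, then*

$$
-\psi_\sigma'(z;d)\ \ge\ (d^x)^\top Md^x+\sum_i\frac{\lambda_{(i)}}{w_{(i)}}\big(d^w_{(i)}\big)^2+\tau\sum_i\frac{\big(d^v_{(i)}\big)^2}{v_{(i)}} .\tag{3.7}
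$$

*In particular, $\psi'_\sigma(z;d)<0$ if $d\ne0$.*

**Proof.** Take $\nu=\lambda+d^\lambda$. The second row of (3.2) reads $d^v=\Lambda d^w+Wd^\lambda=\mu e-v$. Together with the first row, it gives

$$
\nabla_x\ell(x,\nu)=-Md^x,\qquad
\nu_{(i)}-\frac{\mu}{w_{(i)}}=-\frac{\lambda_{(i)}}{w_{(i)}}d^w_{(i)},\qquad
\tau\Big(1-\frac{\mu}{v_{(i)}}\Big)=-\tau\frac{d^v_{(i)}}{v_{(i)}} .
$$

The left-hand sides are the partial derivatives of $G_\nu$. By (3.5) and (3.6), $-\psi'_\sigma(z;d)$ is therefore the right-hand side of (3.7) plus $p_\nu(s)\ge0$. □

### 3.3 Algorithm A$_\mu$

Fix $\omega\in(0,\frac12)$, $0<\xi\le\xi'<1$, and $\bar\sigma>0$. The initial data are any $z_1\in\mathcal Z$, any positive definite $M_1$, and any $\sigma_0>0$.

**Algorithm A$_\mu$** (iteration $k$)

1. Solve $J(z_k,M_k)d_k=-F(z_k)$. Stop if $d_k=0$, since then $F(z_k)=0$.
2. Keep $\sigma_k=\sigma_{k-1}$ if $\sigma_{k-1}\ge\|\lambda_k+d_k^\lambda\|_D+\bar\sigma$. Otherwise set $\sigma_k=\max(1.1\,\sigma_{k-1},\ \|\lambda_k+d_k^\lambda\|_D+\bar\sigma)$.
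3. Starting from $\alpha=1$, replace $\alpha$ by a number in $[\xi\alpha,\xi'\alpha]$ until
$$
\psi_{\sigma_k}(z_k+\alpha d_k)\le\psi_{\sigma_k}(z_k)+\omega\alpha\,\psi'_{\sigma_k}(z_k;d_k).\tag{3.8}
$$
Call the result $\alpha_k$ and set $z_{k+1}=z_k+\alpha_kd_k$.
4. Obtain $M_{k+1}$ from $M_k$ by (2.1), with
$$
\delta_k=x_{k+1}-x_k,\qquad \gamma_k=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1}).
$$
If $\delta_k=0$, where the formula is undefined, keep $M_{k+1}=M_k$.

In [3], Step 3 first backtracks into $\mathcal Z$ and then tests (3.8). This is the same procedure, because $\mathcal Z$ is convex and $\psi_\sigma=+\infty$ outside it. It terminates by Proposition 3.3. In Step 4, strong convexity gives $\gamma_k^\top\delta_k>0$ whenever $\delta_k\ne0$, so every $M_k$ is positive definite.

## 4 Analysis of Algorithm A$_\mu$

Throughout this section we make Assumption 3.1 and the following one, whose three parts are all hypotheses of [3, Theorems 4.6 and 4.12].

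**Assumption 4.1** The functions $f$ and $c$ are $C^{1,1}$, Algorithm A$_\mu$ does not stop, and $\{\sigma_k\}$ is bounded.

Each change multiplies the penalty parameter by at least $1.1$. After discarding finitely many iterations, we may thus suppose that $\sigma_k=\sigma$ for all $k$, and we write $\psi=\psi_\sigma$. The values $\psi(z_k)$ decrease, so the iterates stay in the compact set

$$
\mathcal L:=\{z:\psi(z)\le\psi(z_1)\}\subset\mathcal Z .
$$

For a positive definite matrix $H$, to be chosen later, put

$$
\rho_k:=\rho_H(M_k\delta_k,\delta_k),\qquad \beta_k:=\rho_H(\gamma_k,\delta_k).
$$

Summing the identity of Lemma 2.2, which is trivial when $\delta_k=0$, and using $\Psi_H>0$, we get

$$
\sum_{k=1}^{l}\rho_k\ \le\ \Psi_H(M_1)+\sum_{k=1}^{l}\beta_k\qquad\text{for all } l\ge1.\tag{4.1}
$$

### 4.1 Convergence

The next lemma serves for both the global and the local analysis.

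**Lemma 4.2** *Let $K$ be a set of indices on which $\rho_k$ is bounded. Then*

$$
F(z_k)=O(\|d_k\|)\ \text{ for }k\in K,\qquad\text{and}\qquad\sum_{k\in K}\|d_k\|^2<\infty .
$$

**Proof.** Let $k\in K$. Since $\delta_k=\alpha_kd_k^x$, Lemma 2.1(i) gives

$$
\|M_kd_k^x\|=O(\|d_k^x\|),\qquad \|d_k^x\|^2=O\big((d_k^x)^\top M_kd_k^x\big).
$$

The blocks of $J(z_k,M_k)$ other than $M_k$ are bounded, so the first estimate and (3.2) prove the first claim. On $\mathcal L$, the weights in the two sums of (3.7) are bounded away from zero, and $\Phi'(z)^{-1}$ is bounded. The second estimate therefore provides a constant $a>0$ such that

$$
-\psi'(z_k;d_k)\ge a\|d_k\|^2 .\tag{4.2}
$$

Choose $r>0$ such that the compact set $\{z:\operatorname{dist}(z,\mathcal L)\le r\}$ lies in $\mathcal Z$. On this set, the gradient of $\psi-\sigma\|s\|_P$ has a Lipschitz constant $L>0$. The term $\sigma\|s\|_P$ is affine along the step. Hence, for $0<\alpha\le\min(1,\,a/L,\,r/\|d_k\|)$,

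$$
\psi(z_k+\alpha d_k)-\psi(z_k)\le\alpha\psi'(z_k;d_k)+\frac L2\alpha^2\|d_k\|^2\le\frac\alpha2\,\psi'(z_k;d_k).
$$

All these stepsizes satisfy (3.8), so $\alpha_k\ge\xi\min(1,\,a/L,\,r/\|d_k\|)$. By (3.8) and (4.2), there is a constant $a'>0$ such that

$$
\psi(z_k)-\psi(z_{k+1})\ge a'\min\big(\|d_k\|^2,\|d_k\|\big).
$$

The left-hand sides are summable, because $\psi(z_k)$ decreases and is bounded below. Thus $\|d_k\|\le1$ for all but finitely many $k\in K$, and the second claim follows. □

**Theorem 4.3** *Under Assumptions* 3.1 *and* 4.1, *the barrier problem has a unique primal-dual solution $\hat z=(\hat x,0,\hat\lambda)$. Moreover, $z_k\to\hat z$ and $\|\hat\lambda\|_D\le\sigma$.*

**Proof.** Take $H=I$. The multipliers stay in a compact subset of $(0,\infty)^m$, so the functions $\ell(\cdot,\lambda_{k+1})$ are uniformly strongly convex and have uniformly Lipschitz gradients. By Lemma 2.1(i), $\bar\beta:=\sup_k\beta_k$ is finite. By (4.1), the set $K=\{k:\rho_k\le\bar\beta+1\}$ is infinite.

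Lemma 4.2 shows that $d_k\to0$ and $F(z_k)\to0$ along $K$. Let $\hat z\in\mathcal L$ be a limit point of $\{z_k\}_{k\in K}$. Then $F(\hat z)=0$, and $\|\hat\lambda\|_D\le\sigma$ by Step 2. By Proposition 3.2(ii), $\hat z$ is the only zero of $F$ in $\mathcal Z$ and the only minimizer of $\psi$. The decreasing sequence $\psi(z_k)$ tends to $\psi(\hat z)$, so every limit point of $\{z_k\}$ minimizes $\psi$. Since $\mathcal L$ is compact, $z_k\to\hat z$. □

### 4.2 The Dennis–Moré estimate

We now add the second order hypothesis of [3, Theorem 4.12]: each function $\phi$ among $f,c_{(1)},\dots,c_{(m)}$ satisfies

$$
\phi\text{ is }C^2\text{ near }\hat x,\qquad \nabla^2\phi(x)-\nabla^2\phi(\hat x)=O(\|x-\hat x\|)\ \text{ as }x\to\hat x.\tag{4.3}
$$

From here on, $\rho_k$ and $\beta_k$ refer to the positive definite matrix

$$
H:=\nabla^2_{xx}\ell(\hat x,\hat\lambda).
$$

Write $u_k:=z_k-\hat z$. The matrix $\hat J:=F'(\hat z)=J(\hat z,H)$ is nonsingular, and

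$$
F(z_k)=\hat Ju_k+o(\|u_k\|).\tag{4.4}
$$

The following absorption argument takes the place of the r-linear analysis.

**Proposition 4.4** *Under Assumptions* 3.1 *and* 4.1 *and condition* (4.3), *the series $\sum_k\rho_k$ converges. Consequently,*

$$
(M_k-H)d_k^x=o(\|d_k^x\|).\tag{4.5}
$$

**Proof.** For large $k$,

$$
\gamma_k-H\delta_k=\int_0^1\big(\nabla^2_{xx}\ell(x_k+t\delta_k,\lambda_{k+1})-H\big)\,\delta_k\,dt .
$$

By (4.3), the matrix under the integral is $O(\|u_k\|+\|u_{k+1}\|)$. Since $u_k\to0$, Lemma 2.1(iii) gives

$$
\beta_k=O\big(\|u_k\|^2+\|u_{k+1}\|^2\big),\qquad\text{and so}\qquad\beta_k\to0.\tag{4.6}
$$

Let $K=\{k:\rho_k\le1\}$. For $k\in K$, (4.4) and Lemma 4.2 give $u_k=O(\|F(z_k)\|)=O(\|d_k\|)$. Then also $u_{k+1}=u_k+\alpha_kd_k=O(\|d_k\|)$. So $\beta_k=O(\|d_k\|^2)$ on $K$, and $\sum_{k\in K}\beta_k<\infty$ by Lemma 4.2.

For large $k\notin K$, (4.6) gives $\beta_k\le\frac12\le\frac12\rho_k$. Inserting the two cases in (4.1), we find a constant $C$ such that

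$$
\sum_{k=1}^{l}\rho_k\le C+\frac12\sum_{k=1}^{l}\rho_k\qquad\text{for all } l\ge1 .
$$

Hence $\sum_k\rho_k\le2C$. In particular $\rho_k\to0$, and (4.5) follows from Lemma 2.1(ii) and $\delta_k=\alpha_kd_k^x$. □

### 4.3 Q-superlinear convergence

We can now prove [3, Theorem 4.12].

**Theorem 4.5** *Let Assumptions* 3.1 *and* 4.1 *hold, and let* (4.3) *hold at the solution $\hat z$ of the barrier problem. Then $\alpha_k=1$ for all large $k$, and $z_k=(x_k,s_k,\lambda_k)$ converges q-superlinearly to $\hat z$:*

$$
\|z_{k+1}-\hat z\|=o(\|z_k-\hat z\|).
$$

**Proof.** The upper left block of $J(z_k,M_k)-\hat J$ is $M_k-H$, and its other blocks tend to zero. By (4.5), (3.2), and (4.4),

$$
\hat Jd_k=-F(z_k)+o(\|d_k\|)=-\hat Ju_k+o(\|u_k\|+\|d_k\|).
$$

As $\hat J$ is nonsingular, this gives first $d_k=O(\|u_k\|)$ and then

$$
u_k+d_k=o(\|u_k\|).\tag{4.7}
$$

It remains to show that the unit stepsize is accepted. By (4.7), $z_k+d_k\to\hat z$, so $z_k+d_k\in\mathcal Z$ for large $k$. Write $\psi(z)=g(z)+p_{\hat\lambda}(s)$, with $g$ as in Proposition 3.2(iii), and put $q_k:=u_k^\top\nabla^2g(\hat z)\,u_k$. Since $\nabla g(\hat z)=0$ and $\nabla^2g(\hat z)$ is positive definite, Taylor's formula at $\hat z$ and (4.7) give

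$$
g(z_k+d_k)-g(z_k)=-\tfrac12q_k+o(q_k),\qquad \nabla g(z_k)^\top d_k=-q_k+o(q_k).
$$

With (3.6), we obtain

$$
\psi(z_k+d_k)-\psi(z_k)-\omega\psi'(z_k;d_k)=-\big(\tfrac12-\omega\big)q_k+o(q_k)-(1-\omega)\,p_{\hat\lambda}(s_k).
$$

Here $\omega<\frac12$, and $p_{\hat\lambda}\ge0$ because $\|\hat\lambda\|_D\le\sigma$. The right-hand side is therefore nonpositive for large $k$. Thus $\alpha_k=1$ and $u_{k+1}=u_k+d_k$, and (4.7) is the stated rate. □

## 5 The overall primal-dual algorithm

For completeness, we also prove the result of [3] on the convergence of the outer iterates to the analytic center. The overall algorithm takes barrier parameters $\mu^j>0$ tending to zero and relaxes $s=0$ to $s=r^j$. Sections 3 and 4 apply to the relaxed problem, with $c+r^j$ and $s-r^j$ in place of $c$ and $s$. The $j$th outer iteration ends at a point $z^j\in\mathcal Z$ satisfying

$$
\|\nabla_x\ell(x^j,\lambda^j)\|\le\epsilon^j_l,\qquad \|v^j-\mu^je\|\le\epsilon^j_c,\qquad \|s^j-r^j\|_P\le\epsilon^j_s,\tag{5.1}
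$$

where $\epsilon^j=(\epsilon^j_l,\epsilon^j_c,\epsilon^j_s)$ is a vector of tolerances.

Assume Slater's condition: $c(\check x)>0$ for some $\check x$. Let $\operatorname{opt}(P)$ and $\operatorname{opt}(D)$ be the primal and dual solution sets of (1.1). By the Kuhn–Tucker theorem [11, Section 28], their product $\mathcal S$ is the set of pairs $(x,\lambda)$ such that

$$
\nabla_x\ell(x,\lambda)=0,\qquad c(x)\ge0,\qquad\lambda\ge0,\qquad\lambda^\top c(x)=0 .
$$

Let $B$ be the set of indices $i$ for which $c_{(i)}$ is positive somewhere on $\operatorname{opt}(P)$. Let $N$ be the set of those for which $\lambda_{(i)}$ is positive somewhere on $\operatorname{opt}(D)$. These sets are disjoint, and *strict complementarity* means that $B\cup N=\{1,\dots,m\}$. The *analytic center* is the maximizer over $\mathcal S$ of

$$
\Pi(x,\lambda):=\prod_{i\in B}c_{(i)}(x)\prod_{i\in N}\lambda_{(i)},
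$$

where empty products equal one. Its two components are the primal and dual analytic centers of [3].

The next theorem is [3, Theorem 5.5]. We keep the arithmetic-geometric mean argument that [3] adapts from McLinden [9]. Boundedness now comes from a single inequality, and the existence and uniqueness of the center are obtained along the way.

**Theorem 5.1** *Let Assumption* 3.1, *Slater's condition, and strict complementarity hold. Let $z^j\in\mathcal Z$ satisfy* (5.1), *with $\mu^j\to0$, $r^j=o(\mu^j)$, and $\epsilon^j=o(\mu^j)$. Then $\Pi$ has a unique maximizer $(\bar x,\bar\lambda)$ on $\mathcal S$, and $z^j\to(\bar x,0,\bar\lambda)$.*

**Proof.** We have $s^j=o(\mu^j)$ and $v^j=\mu^je+o(\mu^j)$. The convexity of $\ell(\cdot,\lambda^j)$ gives, for every $x$,

$$
f(x^j)+(\lambda^j)^\top\big(c(x)+s^j\big)\le f(x)+e^\top v^j+\epsilon_l^j\|x^j-x\|.\tag{5.2}
$$

Take $x=\check x$. For some $\eta>0$ and all large $j$, $c(\check x)+s^j\ge\eta e$. Also $f(x^j)\ge\ell(x^j,e)-e^\top s^j$, since $w^j>0$. Hence

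$$
\ell(x^j,e)+\eta\,e^\top\lambda^j\le O(1+\|x^j\|).
$$

As $\ell(\cdot,e)$ grows at least quadratically and $\lambda^j>0$, the sequence $\{(x^j,\lambda^j)\}$ is bounded. Let $(\bar x,\bar\lambda)$ be any of its limit points. It lies in $\mathcal S$ by (5.1), and it suffices to show that it is the only maximizer of $\Pi$ on $\mathcal S$.

Let $(x,\lambda)\in\mathcal S$. Since $x$ minimizes $\ell(\cdot,\lambda)$, we have $f(x^j)\ge f(x)+\lambda^\top(w^j-s^j)$. Then (5.2) yields

$$
(\lambda^j)^\top c(x)+\lambda^\top w^j\le m\mu^j+o(\mu^j).
$$

Dividing by $\min_iv^j_{(i)}=\mu^j+o(\mu^j)$, we obtain

$$
\sum_{i\in B}\frac{c_{(i)}(x)}{w^j_{(i)}}+\sum_{i\in N}\frac{\lambda_{(i)}}{\lambda^j_{(i)}}\le m+o(1).
$$

Each numerator is positive for some choice of $(x,\lambda)$, so no denominator can tend to zero along a subsequence. Thus $\Pi(\bar x,\bar\lambda)>0$ and

$$
\sum_{i\in B}\frac{c_{(i)}(x)}{c_{(i)}(\bar x)}+\sum_{i\in N}\frac{\lambda_{(i)}}{\bar\lambda_{(i)}}\le m .
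$$

There are exactly $m$ ratios here. The arithmetic-geometric mean inequality gives $\Pi(x,\lambda)\le\Pi(\bar x,\bar\lambda)$, with equality only if every ratio is one.

So $(\bar x,\bar\lambda)$ is a maximizer, and every maximizer $(x,\lambda)$ satisfies $\lambda=\bar\lambda$ and $c(x)=c(\bar x)$. For such a pair, the midpoint $x'$ of $x$ and $\bar x$ lies in $\operatorname{opt}(P)$, and $c(x')\ge c(\bar x)$ by concavity. Then $(x',\bar\lambda)$ is also a maximizer, whence $c(x')=c(\bar x)$. The strongly convex function $\ell(\cdot,e)$ thus takes the same value at $x$, $x'$, and $\bar x$, which forces $x=\bar x$. □

## References

[1] N.T. An (2026). Secant acceleration of DC iterations. arXiv:2612.00895.

[2] P. Armand, J.Ch. Gilbert, S. Jan-Jégou (2000). A feasible BFGS interior point algorithm for solving strongly convex minimization problems. *SIAM Journal on Optimization*, 11, 199–222.

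[3] P. Armand, J.Ch. Gilbert, S. Jan (2000). A BFGS-IP algorithm for solving strongly convex optimization problems with feasibility enforced by an exact penalty approach. INRIA Research Report 4087. Journal version: *Mathematical Programming*, 92 (2002), 393–424. Statement numbers refer to the report.

[4] J.F. Bonnans, J.Ch. Gilbert, C. Lemaréchal, C. Sagastizábal (2006). *Numerical Optimization – Theoretical and Practical Aspects* (second edition). Springer, Berlin.

[5] R.H. Byrd, J. Nocedal (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26, 727–739.

[6] J.E. Dennis, J.J. Moré (1977). Quasi-Newton methods, motivation and theory. *SIAM Review*, 19, 46–89.

[7] F. Facchinei (1995). Minimization of SC¹ functions and the Maratos effect. *Operations Research Letters*, 17, 131–137.

[8] Q. Jin, R. Jiang, A. Mokhtari (2024). Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. *Advances in Neural Information Processing Systems*, 37, 16810–16851.

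[9] L. McLinden (1980). An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem. *Pacific Journal of Mathematics*, 88, 101–161.

[10] M.J.D. Powell (1976). Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In R.W. Cottle, C.E. Lemke (editors), *Nonlinear Programming*, SIAM-AMS Proceedings 9, pages 53–72. American Mathematical Society, Providence.

[11] R.T. Rockafellar (1970). *Convex Analysis*. Princeton University Press, Princeton.

[12] A. Rodomanov (2024). Global complexity analysis of BFGS. arXiv:2404.15051.
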